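\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\Log}{Log}
\title{\bfseries Softplus Equilibrium Potentials:\\
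The Optimal Curvature Constant and Derivative Bounds of Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Nonnegative softplus equilibrium networks represent convex potentials as fixed points of a contraction with factor $q<1$. V\'azquez, Lu and Nowicki showed that their second and third derivatives grow at most like $(1-q)^{-2}$ and $(1-q)^{-3}$, and left the best constants open. We bound the derivative of every order $k\ge2$, with gap exponent $k$ and constant $\Lambda_k=\frac12\int|\phi^{(k+1)}|$, where $\phi$ is the softplus function. No sign condition on the weights is needed. For each $q\in(0,1)$, the constant $\Lambda_2=1/4$ is optimal, and the ratio of the optimal constant to $\Lambda_k$ tends to one as $k\to\infty$, already within the convex class. The optimal constant is therefore asymptotic to $4(k/(\pi e))^k$, which exceeds that of a single neuron by a factor of at least order $\sqrt k$. The upper bound comes from the oscillation of the imaginary part of the state at complex inputs. The lower bound comes from a multiscale Schur algorithm carried out by the network near the edge of its strip of analyticity. In order two we also determine the closure of the set of attainable Hessians, and hence the best bound on the Monge--Amp\`ere determinant.
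\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^n$ be a bounded domain and let $f\ge0$. A neural method for the Monge--Amp\`ere equation $\det D^2u^*=f$ in $\Omega$ searches for $u^*$ in a parametrized family of convex functions. Derivative bounds for the family control how the residual can vary between sample points. They also limit the right-hand sides that the family can reproduce.

\citet{vln} proposed the family of equilibrium potentials
\begin{equation}\label{eq:model}
z^*(x)=\phi(Wz^*(x)+Ax+b),\qquad u_\theta(x)=w^\top z^*(x)+a^\top x+c,
\end{equation}
where $\phi(t)=\log(1+e^t)$ acts on each component, $W$ and $w$ are nonnegative, and $\norm W_\infty\le q<1$. Write $\delta=1-q$, and let $K_A$ be the largest Euclidean norm of a row of $A$. Their curvature theorem and its third-order extension (Theorems 4.2 and 4.6 there) state that
\begin{equation}\label{eq:old}
\norm{D^2u_\theta}\le\norm w_1K_A^2\min\Big\{\frac1{\delta^2},\frac1{4\delta^3}\Big\},\qquad
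\norm{D^3u_\theta}\le(1+3q)\frac{\norm w_1K_A^3}{\delta^3}.
\end{equation}
They show that the exponents two and three are sharp, using one-neuron examples with limiting constants $1/8$ and $1/32$.

This leaves open both the true constants and the behavior in higher orders. We address the two together by proving that, for every $k\ge2$,
\begin{equation}\label{eq:new}
\norm{D^ku_\theta}\le\Lambda_k\norm w_1\Big(\frac{K_A}{\delta}\Big)^k,
\qquad \Lambda_k=\frac12\int_\R|\phi^{(k+1)}(v)|\,dv .
\end{equation}
The first values are $\Lambda_2=1/4$, $\Lambda_3=\sqrt3/9$ and $\Lambda_4=5/24$, so both estimates in \eqref{eq:old} are strictly improved for every $q\in(0,1)$. The proof does not differentiate the fixed-point equation. It uses the fact that softplus moves the imaginary part of a complex preactivation toward zero without changing its sign. For this reason it also applies to weights of either sign.

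The harder question is whether $\Lambda_k$ can be lowered. For $k=2$, two neurons show that it cannot. For large $k$, a single neuron falls short by a factor of at least order $\sqrt k$. To approach equality, the imaginary part of the potential must cross almost its whole range at least of order $\sqrt k$ times along the edge of a complex strip, in phase with $\phi^{(k+1)}$. We construct convex networks that do this, for each fixed $q$. It follows that the best constant $c_k(q)$ in \eqref{eq:new} satisfies
\[
c_2(q)=\frac14,\qquad c_k(q)\sim\Lambda_k\sim4\Big(\frac k{\pi e}\Big)^k\quad(k\to\infty).
\]

Finally, we return to the Hessian. The constant $1/4$ bounds its whole trace, and every positive semidefinite matrix with smaller trace occurs. This identifies the range of the Monge--Amp\`ere operator at a point, up to its endpoint.

\subsection{Related work}

\paragraph{Convex and equilibrium representations.}
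The model \eqref{eq:model} combines the input convex networks of \citet{amos} with the equilibrium layers of \citet{bai}. The spectral-radius condition that we use for well-posedness is due to \citet{elghaoui}. The closest work is \citet{vln}. Their bounds rest on a supersolution for a positive resolvent (their Lemma 4.1). Lemma~\ref{lem:cancel} below follows that idea with a quadratic supersolution.

\paragraph{Derivative bounds for smooth networks.}
For explicit softplus networks, \citet[Lemma 6.3]{nystrom} estimate derivatives through order three in the input convex case, and \citet{wuli} estimate gradients and Laplacians under a sparsity constraint. \citet[Theorem 2]{zhou} bound the Hessian of a softplus input convex network in terms of spectral norms, with cubic dependence on the effective depth. Propagating complex strips through the layers is an established technique: \citet[Proposition 3.8]{longo} use it to obtain holomorphy with depth-independent constants. We propagate the oscillation of the imaginary part, which saves a factor of two over its modulus. We are not aware of an earlier lower bound that matches a high-order estimate of this kind with the exact constant.

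\paragraph{Complex-analytic tools.}
Estimating derivatives by one harmonic component of a function is the subject of the classical real-part theorems \citep{kresin}. Our construction uses the step of the algorithm of \citet{schur} in its half-plane form; see \citet{alpay} for a survey. It also uses the reciprocal coordinate at a parabolic fixed point \citep[Section 10]{milnor}. It is similar in spirit to the implementation of complex activities by tree recursions in the hard-core model \citep{bezakova}, where the target is a number rather than a function.

\subsection{Organization and scope}
Sections~\ref{sec:prelim}--\ref{sec:complex} fix the hypotheses and extend the equilibrium to complex inputs. Section~\ref{sec:main} proves the bound of every order and states its optimality. Section~\ref{sec:hessian} treats the Hessian, and Section~\ref{sec:lower} proves optimality in high order. Two supporting results are proved in the appendices. For fixed $k\ge3$ we bound $c_k(q)$ from both sides but do not determine it exactly.

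\section{Assumptions, notation and the equilibrium}\label{sec:prelim}

There are $n$ inputs and $m$ hidden units. Absolute values, inequalities, products, quotients and powers of vectors are taken entry by entry, and $|W|=(|W_{rj}|)$. We write $\norm W_\infty$ for the largest row sum of $|W|$ and $\spr$ for the spectral radius. The norm $\norm{D^ku}$ is the supremum of the $k$-linear form over $k$ Euclidean unit vectors, and $\norm\cdot_*$ is the nuclear norm. Put $\alpha_r=\norm{A_{r,:}}_2$, so that $K_A=\norm\alpha_\infty$. We assume $A\ne0$, since otherwise $u_\theta$ is affine.

The convex class is defined, for $0<q<1$, by
\begin{equation}\tag{H}\label{H}
W\ge0,\qquad w\ge0,\qquad\norm W_\infty\le q.
\end{equation}
Our upper bounds need only the weaker hypothesis
\begin{equation}\tag{G}\label{G}
\spr|W|<1,\qquad \mu\in(0,\infty)^m,\qquad |W|\mu+\alpha\le\mu,
\end{equation}
and are expressed through
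\[
M=\norm\mu_\infty,\qquad L=|w|^\top\mu .
\]
Whenever $\spr|W|<1$, one may take $\mu=(I-|W|)^{-1}(\alpha+\eps\one)$ with any $\eps>0$. This includes every feedforward network, for which $|W|$ is nilpotent. If $\norm W_\infty\le q$, one may take
\begin{equation}\label{eq:mu}
\mu=(K_A/\delta)\one,\qquad M=K_A/\delta,\qquad L=\norm w_1K_A/\delta .
\end{equation}

Under \eqref{G}, the vector $e=(I-|W|)^{-1}\one$ is positive and satisfies $|W|e=e-\one$. Hence $z\mapsto\phi(Wz+Ax+b)$ contracts the norm $\max_r|z_r|/e_r$, and its iterates converge to a unique equilibrium. At this equilibrium set
\[
s=Wz^*+Ax+b,\qquad p=\phi'(s),\qquad \gamma=\phi''(s)=p(\one-p),\qquad\Psi=\diag(p).
\]
Since $0<p<\one$, the matrices $\Psi W$, $\Psi|W|$ and $|W|\Psi$ have spectral radius below one. The implicit function theorem shows that $z^*$ is smooth, and the chain rule gives
\begin{equation}\label{eq:chain}
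\nabla s_r=A_{r,:}^\top+\sum_jW_{rj}p_j\nabla s_j,\qquad
D^2z_r^*=p_r\sum_jW_{rj}D^2z_j^*+\gamma_r\nabla s_r\nabla s_r^\top .
\end{equation}

\section{Complex inputs and the oscillation of the state}\label{sec:complex}

On the strip $\Sigma=\{|\Im\zeta|<\pi\}$, softplus extends holomorphically as $\phi(\zeta)=\Log(1+e^\zeta)$, with the principal logarithm. The number $1+e^\zeta$ lies in the convex cone spanned by $1$ and $e^\zeta$. Therefore
\begin{equation}\label{eq:between}
\Im\phi(\zeta)\text{ lies between $0$ and }\Im\zeta\qquad(\zeta\in\Sigma).
\end{equation}
For a holomorphic function $F$ that is real on $\R$, define the seminorm
\[
\osc_yF=\sup_{0\le\Im\zeta\le y}\Im F(\zeta)-\inf_{0\le\Im\zeta\le y}\Im F(\zeta).
\]
By reflection, $|\Im F|\le\osc_yF$ on $\{|\Im\zeta|\le y\}$.

We use Vitali's theorem in the following form. If holomorphic functions on an open strip around $\R$ have uniformly bounded imaginary parts and converge pointwise on $\R$, then they converge locally uniformly. The required local boundedness follows from the interior gradient estimate for harmonic functions.

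\begin{proposition}[Oscillation bound]\label{prop:osc}
Assume \eqref{G}, and let $x,h\in\R^n$ with $\norm h_2=1$. Then $\zeta\mapsto z^*(x+\zeta h)$ extends holomorphically to $\{|\Im\zeta|<\pi/M\}$, and
\[
\osc_yz_r^*\le y\mu_r\qquad(0<y<\pi/M,\ 1\le r\le m).
\]
\end{proposition}
\begin{proof}
We first prove both claims for the fixed-point iterates started at zero. Suppose they hold for an iterate $z(\zeta)$, and put $\tilde s=Wz+A(x+\zeta h)+b$. Then
\[
\osc_y\tilde s_r\le y(|W|\mu+\alpha)_r\le y\mu_r<\pi .
\]
On $\{0\le\Im\zeta\le y\}$, the values of $\Im\tilde s_r$ thus form an interval that contains zero and has length at most $y\mu_r$. So $\tilde s_r$ takes values in $\Sigma$, and the next iterate $\phi(\tilde s_r)$ is holomorphic. By \eqref{eq:between}, its imaginary part stays in the same interval. This completes the induction. The iterates converge on $\R$, and Vitali's theorem passes both claims to the limit.
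\end{proof}

\begin{lemma}[Derivatives from the imaginary part]\label{lem:poisson}
Let $F$ be holomorphic near $\{0\le\Im\zeta\le y\}$ and real on $\R$, with $\osc_yF<\infty$. Put $\kappa=\pi/y$. For $k\ge2$ and every real $\beta$,
\begin{equation}\label{eq:poisson}
F^{(k)}(0)=\frac{\kappa^k}{\pi}\int_\R\big(\Im F(iy-v/\kappa)-\beta\big)\,\phi^{(k+1)}(v)\,dv .
\end{equation}
\end{lemma}
\begin{proof}
Replacing $F(\zeta)$ by $F(\zeta/\kappa)$ reduces the claim to $y=\pi$. The function $\Im F$ is bounded and harmonic, and it vanishes on $\R$. The Poisson formula for the strip \citep{widder} reads
\[
\Im F(\xi+i\eps)=\frac1{2\pi}\int_\R\frac{\sin\eps}{\cosh(\xi+v)+\cos\eps}\,\Im F(i\pi-v)\,dv .
\]
Divide by $\eps$ and let $\eps\downarrow0$. Since $\phi''=1/(2+2\cosh)$, we get
\[
F'(\xi)=\frac1\pi\int_\R\phi''(\xi+v)\Im F(i\pi-v)\,dv .
\]
All derivatives of $\phi''$ decay exponentially, so we may differentiate $k-1$ times under the integral. The constant $\beta$ contributes nothing because $\int\phi^{(k+1)}=0$.
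\end{proof}

\section{A bound of every order with an asymptotically optimal constant}\label{sec:main}

\begin{theorem}[Uniform derivative bounds]\label{thm:upper}
Under \eqref{G}, for all $x\in\R^n$ and $k\ge2$,
\[
\norm{D^ku_\theta(x)}\le\Lambda_k\,L\,M^{k-1}.
\]
In particular, \eqref{eq:new} holds whenever $\norm W_\infty\le q<1$, whatever the signs of $W$ and $w$.
\end{theorem}
\begin{proof}
Fix a unit vector $h$ and put $F(\zeta)=w^\top z^*(x+\zeta h)$. For $y<\pi/M$, Proposition~\ref{prop:osc} gives $\osc_yF\le yL$. Apply \eqref{eq:poisson} with $\beta$ equal to the midpoint of the range of $\Im F$ on $\{0\le\Im\zeta\le y\}$. Then
\[
|D^ku_\theta(x)[h,\dots,h]|=|F^{(k)}(0)|\le\frac{\kappa^k}\pi\cdot\frac{yL}2\cdot2\Lambda_k=\Lambda_kL\kappa^{k-1}.
\]
As $y\uparrow\pi/M$, $\kappa$ tends to $M$. By a theorem of \citet{banach}, the norm of a symmetric multilinear form on a Euclidean space equals the supremum of its modulus over diagonal arguments $(h,\dots,h)$ with $\norm h_2=1$. This proves the first claim, and \eqref{eq:mu} gives the second.
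\end{proof}

\begin{remark}[Low orders]
The constant $\Lambda_k$ is half the total variation of $\phi^{(k)}$. The successive extreme values are $1/4$ for $\phi''$, then $\pm\sqrt3/18$ for $\phi'''=\phi''(1-2\phi')$, and $1/24,-1/8,1/24$ for $\phi^{(4)}=\phi''(1-6\phi'')$. These give the values quoted after \eqref{eq:new}. The two bounds in \eqref{eq:old} are thereby divided by $\min\{4,1/\delta\}$ and $3\sqrt3(1+3q)$.
\end{remark}

To state optimality, define
\[
c_k(q)=\sup\frac{\norm{D^ku_\theta(x)}}{\norm w_1(K_A/\delta)^k},
\]
where the supremum runs over all $n$, $m$, $x$ and all parameters satisfying \eqref{H} with $w\ne0$. Theorem~\ref{thm:upper} gives $c_k(q)\le\Lambda_k$.

\begin{theorem}[Optimality of the constant]\label{thm:optimal}
For every $q\in(0,1)$,
\[
c_2(q)=\Lambda_2=\frac14,\qquad\lim_{k\to\infty}\frac{c_k(q)}{\Lambda_k}=1 .
\]
Consequently, as $k\to\infty$,
\[
c_k(q)\sim\sqrt{\frac8{\pi k}}\;\frac{k!}{\pi^k}\sim4\Big(\frac k{\pi e}\Big)^k .
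\]
The lower bounds need only networks with one input and $A\ge0$.
\end{theorem}
\noindent Order two is settled in Section~\ref{sec:hessian}, and the limit in Section~\ref{sec:lower}.

\begin{remark}[Comparison with one neuron]
The neuron $\phi(K_Ax/\delta)$ has the largest slope available to a hidden unit, and its normalized constant is $\norm{\phi^{(k)}}_\infty$. In order two this equals $c_2(q)$. In high order, the series \eqref{eq:poles} gives $\norm{\phi^{(k)}}_\infty\le(2+o(1))(k-1)!/\pi^k$. Thus composition raises the worst case by a factor of at least $(1+o(1))\sqrt{2k/\pi}$, however small $q>0$ is.
\end{remark}

\begin{remark}[Equality in order three]\label{rem:three}
Under \eqref{G}, the constant $\Lambda_3$ is attained. Take $z_1=\phi(b_1-x)$ and $u=z_2=\phi(b_2-z_1)$, with $b_1=\log(2+\sqrt3)$ and $\phi(b_2)=2b_1$. Then $\mu=\one$ is admissible and $L=M=1$. Direct substitution gives $u(x)=\phi(x+b_1)-\phi(x-b_1)$, so $|u'''(0)|=\sqrt3/9$. This example is not convex.
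\end{remark}

\section{The range of the Hessian}\label{sec:hessian}

In order two, a real-variable argument controls all directions at once. Define the nonnegative quantities
\[
S=(I-\Psi|W|)^{-1},\qquad\nu=(I-|W|\Psi)^{-1}\alpha .
\]

\begin{lemma}[Quadratic cancellation]\label{lem:cancel}
Under \eqref{G}, $S(\gamma\nu^2)\le M\mu/4$.
\end{lemma}
\begin{proof}
Put $Y=p\nu$ and $X=M(Y-Y^2/\mu)$. Then $\nu=\alpha+|W|Y$ and $X\le M\mu/4$. The Cauchy--Schwarz inequality in each row gives
\[
\nu^2\le(\alpha+|W|\mu)\big(\alpha+|W|(Y^2/\mu)\big)\le\mu\big(\alpha+|W|(Y^2/\mu)\big).
\]
Hence $|W|X\le M(\nu-\nu^2/\mu)$. Since $\mu\le M\one$,
\[
\Psi|W|X+\gamma\nu^2\le M\Big(p\nu-\frac{p\nu^2}\mu+\frac{p(\one-p)\nu^2}\mu\Big)=X .
\]
Thus $\gamma\nu^2\le S^{-1}X$, and the claim follows from $S\ge0$.
\end{proof}

\begin{theorem}[Nuclear-norm curvature bound]\label{thm:trace}
Under \eqref{G}, $\norm{D^2u_\theta(x)}_*\le LM/4$ for all $x$. Under \eqref{H},
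\[
D^2u_\theta(x)\succeq0,\qquad\tr D^2u_\theta(x)\le C_*:=\frac{\norm w_1K_A^2}{4\delta^2}.
\]
\end{theorem}
\begin{proof}
Taking norms in the first identity of \eqref{eq:chain} and applying $(I-|W|\Psi)^{-1}\ge0$ gives $\norm{\nabla s_r}_2\le\nu_r$. By the second identity, the vector $N$ with $N_r=\norm{D^2z_r^*}_*$ satisfies $N\le\Psi|W|N+\gamma\nu^2$. Therefore $N\le S(\gamma\nu^2)\le M\mu/4$, and $|w|^\top N\le LM/4$. Under \eqref{H}, the same identity gives $D^2u_\theta=\sum_r(S^\top w)_r\gamma_r\nabla s_r\nabla s_r^\top\succeq0$, so the nuclear norm is the trace.
\end{proof}

\begin{theorem}[Attainable Hessians]\label{thm:range}
Fix $q\in(0,1)$ and $\bar w,\bar K>0$. Every $n\times n$ matrix $H\succeq0$ with $\tr H<\bar w\bar K^2/(4\delta^2)$ equals $D^2u_\theta(0)$ for a network with $2n$ units that satisfies \eqref{H}, $K_A=\bar K$ and $\norm w_1\le\bar w$.
\end{theorem}
\begin{proof}
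For a scalar input $\xi$ and $0<\rho<1$, consider
\[
z_1=\phi(qz_1+\xi+b_1),\qquad z_2=\phi(qz_1+\xi+b_2),
\]
with $b_2=q\log(1-\rho)$ and $b_1=b_2+\log(\rho/(1-\rho))$. At $\xi=0$ the equilibrium has $z_1=-\log(1-\rho)$, $\phi'(s_1)=\rho$ and $s_2=0$. Both preactivations have derivative $1/(1-q\rho)$ there, so
\[
z_2''(0)=\frac1{4(1-q\rho)^2}+\frac q2z_1''(0)\ge\frac1{4(1-q\rho)^2}.
\]
The right side tends to $1/(4\delta^2)$ as $\rho\uparrow1$. Choose $\rho$ so that $\bar w\bar K^2z_2''(0)\ge\tr H$. Write $H=\sum_{j=1}^n\lambda_jh_jh_j^\top$ with orthonormal $h_j$. For each $j$, use one copy of the pair with $\xi=\bar Kh_j^\top x$, and read out its second unit with weight $\lambda_j/(\bar K^2z_2''(0))$.
\end{proof}

The case $n=1$ proves $c_2(q)=1/4$. In general, the last two theorems show that the closure of the set of attainable Hessians is exactly $\{H\succeq0:\tr H\le\bar w\bar K^2/(4\delta^2)\}$.

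\begin{corollary}[Determinant and solution error]
Under \eqref{H}, $\det D^2u_\theta\le(C_*/n)^n$, and this constant is optimal for every $q$ and $n$. If $u^*$ is convex and $C^2$ near a closed ball $\overline B_R$ on which $\det D^2u^*\ge f_0\ge0$, then
\[
\norm{u_\theta-u^*}_{L^\infty(B_R)}\ge\frac{R^2}4\Big(f_0^{1/n}-\frac{C_*}n\Big).
\]
\end{corollary}
\begin{proof}
The determinant bound is the arithmetic--geometric mean inequality for the eigenvalues. Its optimality follows from Theorem~\ref{thm:range} with $H$ a multiple of the identity. Now center the ball at zero and put $\eps=f_0^{1/n}-C_*/n$. Since $\Delta u^*\ge nf_0^{1/n}$, the function $u^*-u_\theta-\eps\norm x_2^2/2$ is subharmonic. So the value of $u^*-u_\theta$ at some boundary point exceeds its value at the center by at least $\eps R^2/2$.
\end{proof}

\section{Networks that approach the bound in high order}\label{sec:lower}

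Fix $q\in(0,1)$. By \eqref{eq:poisson}, we need a potential whose imaginary part follows the sign of $\phi^{(k+1)}$. We first describe this kernel, and then show that networks can produce the required pattern.

\subsection{The kernel}
Put
\[
G_k(v)=\frac{2\,k!}{\pi^{k+1}}e^{-kv^2/(2\pi^2)},\qquad
\Theta_k(v)=\frac{(k+1)v}\pi+\frac{(k-1)\pi}2,\qquad
I_k=\int_\R G_k=\frac{2\,k!}{\pi^k}\sqrt{\frac{2\pi}k}.
\]
\begin{lemma}[Kernel asymptotics]\label{lem:kernel}
As $k\to\infty$, $\norm{\phi^{(k+1)}-G_k\cos\Theta_k}_{L^1(\R)}=o(I_k)$. For every continuous $2\pi$-periodic function $Q$,
\begin{equation}\label{eq:average}
\frac1{I_k}\int_\R G_k(v)Q(\Theta_k(v))\,dv\longrightarrow\frac1{2\pi}\int_0^{2\pi}Q .
\end{equation}
In particular, $\Lambda_k\sim I_k/\pi$.
\end{lemma}
\noindent Appendix~\ref{app:kernel} contains the calculation.

\subsection{A class of limits of networks}
Let $\cF$ be the smallest set of holomorphic functions of $x\in\Sigma$ that contains $0$ and $x$ and is closed under convex combinations, addition of real constants, and the map
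\[
F\longmapsto\phi(qF+\delta x).
\]
By \eqref{eq:between}, each operation preserves the property that $\Im F(x)$ lies between $0$ and $\Im x$, so the last one is always defined. Induction on the number of operations also shows that $\cF$ is invariant under real shifts of $x$.

\begin{lemma}[Realization]\label{lem:realize}
For $F\in\cF$ and $k\ge2$, $|F^{(k)}(0)|\le c_k(q)$.
\end{lemma}
\begin{proof}
Let $\mathcal U$ consist of the potentials $w^\top z^*(x)+c$ with $n=1$ that satisfy \eqref{H}, $0\le A\le\delta\one$ and $\norm w_1\le1$. Each $u\in\mathcal U$ has $|u^{(k)}(0)|\le c_k(q)$. The set $\mathcal U$ contains $0$ and is closed under the three operations. Indeed, convex combinations use a block-diagonal recurrent matrix. For the last operation, append a unit with recurrent row $qw^\top$, input weight $\delta$ and bias $qc$, and read out that unit alone.

Next, the solution of $z=\phi(qz+\delta x+\delta T)$ satisfies $|z-(x+T)|\le\phi(-x-T)/\delta$, because the fixed-point residual at $x+T$ is $\phi(-x-T)$. So $z-T\to x$ as $T\to\infty$. By induction, every $F\in\cF$ is the pointwise limit on $\R$ of a sequence in $\mathcal U$. Proposition~\ref{prop:osc} with $\mu=\one$ extends these potentials to $\Sigma$, with imaginary parts bounded by $\pi$. By Vitali's theorem their derivatives converge.
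\end{proof}

We examine $\cF$ near the boundary point $i\pi$ of $\Sigma$. Let $\cG$ be the set of functions
\begin{equation}\label{eq:G}
g(t)=i\pi-F(i\pi-t),\qquad 0<\Im t<\pi,\quad F\in\cF,
\end{equation}
and let $\HH$ be the open upper half-plane.

\begin{proposition}[Approximation at the edge of the strip]\label{prop:universal}
Let $\cK\subset\HH$ be compact. There are $C,\eta_0>0$, depending only on $q$ and $\cK$, with the following property. For $0<\eta\le\eta_0$ and every holomorphic $P:\HH\to\cK$, some $g\in\cG$ satisfies
\[
|g(t)-\sigma P(t)|\le C\sigma^2\qquad\text{whenever }\Im t=\eta,\ |\Re t|\le\eta^{1/3},
\]
where $\sigma=\eta^{1/1080}$.
\end{proposition}

The point is that $P$ may vary on the scale $\eta$, while the window is much longer than $\sqrt\eta$. Appendix~\ref{app:universal} reaches this length in a bounded number of steps. Each step writes $P$, up to a constant and a small error, as an integral of localized terms. Each term is the reciprocal of a function that needs to be known accurately only on a shorter window.

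\subsection{Proof of Theorem~\ref{thm:optimal}}
\begin{proof}
Only the assertions about $k\to\infty$ remain. Fix $0<\rho<1$ and put
\[
\eta=k^{-5/4},\qquad y=\pi-\eta,\qquad\kappa=\pi/y .
\]
Then $\kappa>1$ and $\kappa^k\to1$. Define
\[
P(t)=i\,\frac{1+\chi(t)}{1-\chi(t)},\qquad\chi(t)=i\rho\,e^{i\Theta_k(\kappa t)}.
\]
Since $|\chi|\le\rho$ on $\HH$, the values of $P$ lie in a compact subset of $\HH$ that depends only on $\rho$. For large $k$, take $g$ from Proposition~\ref{prop:universal}. Let $F_0\in\cF$ correspond to $g$ in \eqref{eq:G}, and set $F=\phi(qF_0+\delta x)\in\cF$.

Let $t=v/\kappa+i\eta$ with $|v|\le\eta^{1/3}=k^{-5/12}$. Since $t=O(\sigma^2)$,
\[
F(iy-v/\kappa)=F(i\pi-t)=\Log\big(1-e^{-qg(t)-\delta t}\big)=\Log\big(q\sigma P(t)+O(\sigma^2)\big).
\]
Also $\chi(t)=i\rho e^{i\Theta_k(v)}+o(1)$, because $k\eta\to0$. Uniformly for these $v$, it follows that
\begin{equation}\label{eq:pattern}
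\Im F(iy-v/\kappa)-\frac\pi2=Q_\rho(\Theta_k(v))+o(1),
\end{equation}
where
\[
Q_\rho(\vartheta)=\Im\Log\frac{1+i\rho e^{i\vartheta}}{1-i\rho e^{i\vartheta}}=2\rho\cos\vartheta-\frac23\rho^3\cos3\vartheta+\cdots .
\]
For all real $v$, both $Q_\rho$ and the left side of \eqref{eq:pattern} have modulus at most $\pi/2$. The integral of $G_k$ over $|v|>k^{-5/12}$ is $o(I_k)$. Lemma~\ref{lem:poisson} with $\beta=\pi/2$ and Lemma~\ref{lem:kernel} now give
\[
F^{(k)}(0)=\frac{\kappa^k}\pi\Big(\int_\R G_k\,Q_\rho(\Theta_k)\cos\Theta_k\,dv+o(I_k)\Big)=(\rho+o(1))\frac{I_k}\pi=(\rho+o(1))\Lambda_k .
\]
By Lemma~\ref{lem:realize}, $\liminf_kc_k(q)/\Lambda_k\ge\rho$. Let $\rho\uparrow1$ and recall that $c_k(q)\le\Lambda_k$. The explicit asymptotics follow from $\Lambda_k\sim I_k/\pi$ and Stirling's formula.
\end{proof}

\section{Discussion and limitations}

\paragraph{Fixed orders.}
Applying Lemma~\ref{lem:realize} to shifts of $\phi$ gives $\norm{\phi^{(k)}}_\infty\le c_k(q)\le\Lambda_k$ for every $k\ge2$. In particular $\sqrt3/18\le c_3(q)\le\sqrt3/9$. Remark~\ref{rem:three} settles order three under \eqref{G}, but a factor of two remains in the convex class.

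\paragraph{Size of the examples.}
The Hessian examples have $2n$ units. The high-order examples are very large, and we have not optimized the exponents in their construction. We give no rate for the limit in Theorem~\ref{thm:optimal} and do not claim that it is uniform in $q$. All optimality statements concern the worst case over the class; a trained network may have much smaller derivatives.

\section{Conclusion}
The derivatives of a softplus equilibrium potential are governed by the oscillation of its imaginary part on a strip. This yields the bound $\Lambda_k\norm w_1(K_A/\delta)^k$ in every order $k\ge2$, without positivity. For each contraction factor, convex networks show that the constant is exact in order two and asymptotically exact in high order. In order two the bound extends to the trace and describes the attainable Hessians up to closure.

\appendix
\numberwithin{equation}{section}

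\section{Proof of the kernel asymptotics}\label{app:kernel}
\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
The partial fraction expansion of $\phi''(v)=1/(4\cosh^2(v/2))$ gives, for $k\ge1$,
\begin{equation}\label{eq:poles}
\phi^{(k+1)}(v)=(-1)^kk!\sum_{j\in\mathbb Z\text{ odd}}(v-ij\pi)^{-k-1}.
\end{equation}
The term with index $j$ has $L^1$ norm at most $\pi k!(|j|\pi)^{-k}$. Hence the terms with $|j|\ge3$ contribute $O(k!(3\pi)^{-k})=o(I_k)$ in $L^1$. The terms $j=\pm1$ sum to
\[
\frac{2\,k!}{\pi^{k+1}}\Big(1+\frac{v^2}{\pi^2}\Big)^{-(k+1)/2}\cos\Big((k+1)\arctan\frac v\pi+\frac{(k-1)\pi}2\Big).
\]
Substitute $v=\xi/\sqrt k$. The middle factor tends to $e^{-\xi^2/(2\pi^2)}$, and by Bernoulli's inequality it is at most $(1+\xi^2/(2\pi^2))^{-1}$. The phase differs from $\Theta_k(v)$ by $O(|\xi|^3/\sqrt k)$. Dominated convergence proves the first assertion.

For $Q(\vartheta)=e^{ij\vartheta}$, the left side of \eqref{eq:average} equals one if $j=0$ and has modulus $\exp(-j^2(k+1)^2/(2k))$ otherwise. Uniform approximation by trigonometric polynomials proves \eqref{eq:average} in general. Finally, $Q=|\cos|$ has mean $2/\pi$, so $2\Lambda_k\sim2I_k/\pi$.
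\end{proof}

\section{Proof of the approximation result}\label{app:universal}

This appendix establishes Proposition~\ref{prop:universal}. The letters $s$ and $p$ no longer refer to the equilibrium. All scales are powers of one large parameter $R$:
\[
\eta=R^{-360},\qquad\sigma=R^{-1/3},\qquad\tau=R^{-40}.
\]
Let $E(d)=\{v+i\eta:|v|\le d\}$. We always have $d\le\tau^3=\eta^{1/3}$, so $|t|\le2\tau^3$ on $E(d)$. Implied constants, and the threshold beyond which $R$ counts as large, may depend on $q$, on $\cK$ and on the index of the finite induction below. They depend on nothing else.

\subsection{Operations in $\cG$}
The class $\cG$ contains $t$ and the constant $i\pi$. It is closed under convex combinations, addition of real constants and real shifts of $t$. Its members satisfy $0<\Im g\le\pi$. By the interior gradient estimate, $|g'(t)|=O(1/\Im t)$ for $\Im t\le1$. Integrating up to height one, across and back down gives
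\begin{equation}\label{eq:log}
|g(t)-g(t')|=O(\log R)\qquad(\Im t=\Im t'=\eta,\ |t-t'|\le1).
\end{equation}

For $\lambda>1$ and $0<\Im\omega<\pi$, define
\[
\psi_\lambda(\omega)=-\Log\big(1-\lambda(1-e^{-\omega})\big).
\]
Let $b=\log(\lambda/(\lambda-1))$. The number $e^{b-\omega}-1$ lies in the lower half-plane, and so
\[
i\pi-\phi(i\pi-\omega+b)=-\Log(e^{b-\omega}-1)=\psi_\lambda(\omega)+\log(\lambda-1).
\]
Since $\cF$ is closed under $F\mapsto\phi(qF+\delta x+b)$, we conclude that
\begin{equation}\label{eq:op}
g\in\cG,\ \lambda>1\quad\Longrightarrow\quad\psi_\lambda(qg+\delta t)\in\cG .
\end{equation}
In particular $\psi_\lambda(t)\in\cG$. Taylor expansion gives, with an absolute constant,
\begin{equation}\label{eq:taylor}
\psi_\lambda(\omega)=\lambda\omega+\tfrac12(1-\lambda^{-1})(\lambda\omega)^2+O(|\lambda\omega|^3)\qquad(|\lambda\omega|\le\tfrac14).
\end{equation}
A large $\lambda$ thus amplifies a small signal. With $\lambda=1/q$, the operation \eqref{eq:op} is close to the identity, and its quadratic term accumulates under iteration.

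\begin{lemma}[Reciprocals]\label{lem:invert}
Let $R$ be large, $d\le\tau^3$ and $g\in\cG$. Suppose that $Z=g/\tau$ satisfies $|Z|+1\le R^4$ and $\Im Z\ge R^{-4}$ on $E(d)$. Then some $\tilde g\in\cG$ satisfies $\tilde g/\tau=-1/Z+O(R^{-4})$ on $E(d)$.
\end{lemma}
\begin{proof}
Put $\Gamma=R^4$, so that $\tau=\Gamma^{-10}$, and let $N=\lfloor2/(\delta\tau)\rfloor$. Define
\[
g_0=g+\tau,\qquad g_{j+1}=\psi_{1/q}(qg_j+\delta t),\qquad U_j=\tau/g_j .
\]
Every $g_j$ belongs to $\cG$. Fix $t\in E(d)$. Then $U_0=1/(Z+1)$ satisfies $|U_0|\le\Gamma$ and $|\Im U_0|\ge\Gamma^{-3}$. Suppose that
\begin{equation}\label{eq:boot}
\tfrac12\Gamma^{-3}\le|U_j|\le3\Gamma,
\end{equation}
that is, $\tau/(3\Gamma)\le|g_j|\le2\tau\Gamma^3$. By \eqref{eq:taylor},
\[
g_{j+1}=g_j+\tfrac\delta2g_j^2+O(|g_j|^3+\tau^3).
\]
Taking reciprocals yields
\[
U_{j+1}=U_j-\frac{\delta\tau}2+O\Big(\tau|g_j|+\frac{\tau^4}{|g_j|^2}\Big)=U_j-\frac{\delta\tau}2+O(\tau^2\Gamma^3).
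\]
If $j\le N$ and \eqref{eq:boot} holds at all earlier indices, summation gives
\[
U_j=U_0-j\delta\tau/2+O(\Gamma^{-7}),
\]
with a constant independent of $j$. The shift is real and at most one. For large $R$ this implies \eqref{eq:boot} at index $j$, so the estimate holds for all $j\le N$. Thus $U_N=U_0-1+O(\Gamma^{-7})$. Both $U_N$ and $U_0-1$ have modulus at least $\Gamma^{-3}/2$, whence
\[
\frac{g_N}\tau=\frac1{U_0-1}+O(\Gamma^{-1})=-1-\frac1Z+O(R^{-4}).
\]
Take $\tilde g=g_N+\tau$.
\end{proof}

\subsection{An averaged Schur step}
Let $P:\HH\to\cK$ be holomorphic and let $\ell>0$. For $s\in\R$ and $t\in\HH$, write
\[
p_s=P(s+i\ell),\qquad\zeta=\frac{t-s}\ell,\qquad
H_s(t)=\frac1{2i}\Big(\frac{P(t)-p_s}{\zeta-i}-\frac{P(t)-\overline{p_s}}{\zeta+i}\Big).
\]
The singularity at $\zeta=i$ is removable, and $H_s(t)$ is jointly continuous in $(s,t)$.

\begin{lemma}[Decomposition into reciprocals]\label{lem:schur}
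There are a compact set $\cK'\subset\HH$, depending only on $\cK$, and holomorphic functions $P_s:\HH\to\cK'$ such that
\begin{equation}\label{eq:schur}
H_s(t)=-\frac{\Im p_s}{\zeta+P_s(t)}.
\end{equation}
Moreover, for $d\ge\ell$ and $R\ge6$ there is a real number $c_P$, independent of $t$, such that
\begin{equation}\label{eq:reconstruct}
\frac1{\pi\ell}\int_{-Rd}^{Rd}H_s(t)\,ds=P(t)-c_P+O(R^{-1})\qquad(t\in\HH,\ |t|\le2d).
\end{equation}
\end{lemma}
\begin{proof}
Put $X=(P-p_s)/(\zeta-i)$ and $Y=(P-\overline{p_s})/(\zeta+i)$, and let
\[
\rho_{\cK}=\max_{p,p'\in\cK}\Big|\frac{p'-p}{p'-\bar p}\Big|<1 .
\]
The function $(P-p_s)/(P-\overline{p_s})$ is bounded by $\rho_{\cK}$ and vanishes at $\zeta=i$. The Schwarz lemma in the disk coordinate $(\zeta-i)/(\zeta+i)$ gives $|X/Y|\le\rho_{\cK}$. Therefore $P_s=i(Y+X)/(Y-X)$ takes values in
\[
\cK'=\{i(1+\chi)/(1-\chi):|\chi|\le\rho_{\cK}\}.
\]
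Furthermore,
\[
\zeta+P_s=\frac{Y(\zeta+i)-X(\zeta-i)}{Y-X}=\frac{2i\Im p_s}{Y-X}.
\]
Since $H_s=(X-Y)/(2i)$, this is \eqref{eq:schur}.

For the second assertion, write
\[
\frac{H_s(t)}{\pi\ell}=\frac1{2\pi i}\bigg(\frac{P(t)-P(s+i\ell)}{t-s-i\ell}-\frac{P(t)-\overline{P(\bar s+i\ell)}}{t-s+i\ell}\bigg).
\]
As a function of $s$, the first fraction is holomorphic near the closed upper half-plane. The second is holomorphic near the closed lower half-plane. Move their integrals to the upper and lower semicircles $|s|=Rd$, respectively. There the numerators are bounded and $(t-s\mp i\ell)^{-1}=-s^{-1}(1+O(R^{-1}))$. The left side of \eqref{eq:reconstruct} therefore equals
\[
\frac1{2\pi}\int_0^\pi\Big(2P(t)-2\Re P(Rde^{i\vartheta}+i\ell)\Big)\,d\vartheta+O(R^{-1}),
\]
which has the stated form.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:universal}}
\begin{proof}
Put $d_j=\eta R^{j-1}$ for $0\le j\le241$, so that $d_{241}=\tau^3=\eta^{1/3}$. We prove the following by induction on $j$.
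\begin{quote}
For every compact $\cK\subset\HH$, all large $R$ and every holomorphic $P:\HH\to\cK$, some $g\in\cG$ satisfies $g/\sigma=P+O(\sigma)$ on $E(d_j)$.
\end{quote}

\emph{Initial window.} On $E(\eta/R)$, Cauchy's estimate gives $P(t)=P(i\eta)+O(R^{-1})$. With $\vartheta=\sigma\Im P(i\eta)/\pi\in(0,1)$, the function
\[
g(t)=\sigma\Re P(i\eta)+\vartheta\,i\pi+(1-\vartheta)t
\]
belongs to $\cG$ and has the required property.

\emph{Local approximants.} Let $j\ge1$, $d=d_j$ and $\ell=d/R^2$. Since $d\ge\eta$, we have $|t|\le2d$ on $E(d)$. Use the notation of Lemma~\ref{lem:schur}, and put $\xi=\Re\zeta$. For each real $s$ with $|s|\le Rd$, apply the induction hypothesis to $\cK'$ and $P_s(\cdot+s)$, and shift back. This gives $g_s\in\cG$ with
\[
g_s/\sigma=P_s+O(\sigma)\qquad\text{when }\Im t=\eta,\ |\xi|\le R .
\]
At the other points of $E(d)$, comparison with $t'=s+i\eta$ in \eqref{eq:log} gives $g_s/\sigma=O(\sigma^{-1}\log R)$. Since $\sigma^{-2}\log R=O(R^{3/4})$, the two estimates combine into
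\begin{equation}\label{eq:local}
g_s/\sigma=P_s+O\big(\sigma(1+|\xi|)^{3/4}\big)\qquad\text{on }E(d).
\end{equation}

\emph{Reciprocals.} Let $\lambda=2\tau/\ell>1$ and define
\[
h_s=\frac12\psi_\lambda(t)+\frac\tau\sigma g_s+\tau\sigma\,i\pi+\Big(\frac12-\frac\tau\sigma-\tau\sigma\Big)t-\frac{\tau s}\ell .
\]
This is a convex combination of members of $\cG$ plus a real constant, so $h_s\in\cG$. On $E(d)$ we have $|\lambda t|\le4\tau R^2$, and \eqref{eq:taylor} gives $\frac12\psi_\lambda(t)=\tau t/\ell+O(\tau^2R^4)$. Together with \eqref{eq:local}, this shows that $Z_s=h_s/\tau$ satisfies
\[
Z_s=\zeta+P_s+O\big(\sigma(1+|\xi|)^{3/4}\big),\qquad|Z_s|=O(R^3).
\]
Also $\Im Z_s\ge\pi\sigma$, since every term of $h_s$ has nonnegative imaginary part. Lemma~\ref{lem:invert} therefore applies to $h_s$; call its output $\tilde h_s$.

Because $\Im\zeta>0$ and $P_s\in\cK'$, we have $|\zeta+P_s|\ge c_0(1+|\xi|)$ for some $c_0>0$ depending only on $\cK'$. For large $R$ it follows that $|Z_s|\ge c_0(1+|\xi|)/2$, and hence
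\[
\frac1{Z_s}=\frac1{\zeta+P_s}+O\big(\sigma(1+|\xi|)^{-5/4}\big).
\]
By \eqref{eq:schur},
\begin{equation}\label{eq:piece}
(\Im p_s)\,\tilde h_s/\tau=H_s+O\big(\sigma(1+|\xi|)^{-5/4}+R^{-4}\big)\qquad\text{on }E(d).
\end{equation}

\emph{Averaging.} Divide $[-Rd,Rd]$ into intervals of equal length $\Delta\le\ell$, and let $\mathcal S$ be the set of their midpoints. By joint continuity, $\Delta$ can be chosen so small that $\frac\Delta{\pi\ell}\sum_{s\in\mathcal S}H_s$ is within $\sigma$ of the left side of \eqref{eq:reconstruct} throughout $E(d)$. Uniformly in $\Delta$ and $t$,
\[
\frac\Delta\ell\sum_{s\in\mathcal S}(1+|\xi|)^{-5/4}=O(1),\qquad\frac\Delta\ell\,\#\mathcal S=2R^3 .
\]
Set
\[
B=\frac\Delta{\pi\ell}\sum_{s\in\mathcal S}\Im p_s,\qquad
\bar g=\frac1B\Big(\tau c_P+\frac\Delta{\pi\ell}\sum_{s\in\mathcal S}(\Im p_s)\,\tilde h_s\Big).
\]
Then $B$ lies between two positive multiples of $R^3$. The function $\bar g$ is a convex combination of the $\tilde h_s$ plus a real constant, so $\bar g\in\cG$. Summing \eqref{eq:piece} and using \eqref{eq:reconstruct} gives
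\[
B\bar g/\tau=P+O(\sigma+R^{-1})=P+O(\sigma)\qquad\text{on }E(d).
\]

\emph{Amplification.} Let $\lambda'=\sigma B/(q\tau)$, which exceeds one for large $R$. On $E(d)$,
\[
\lambda'(q\bar g+\delta t)=\sigma P+O(\sigma^2)+O(\sigma B\tau^2)=\sigma P+O(\sigma^2).
\]
By \eqref{eq:op} and \eqref{eq:taylor}, the function $g=\psi_{\lambda'}(q\bar g+\delta t)$ belongs to $\cG$ and equals $\sigma P+O(\sigma^2)$ on $E(d)$. This completes the inductive step. The number of steps does not depend on $R$, so the final constants depend only on $q$ and $\cK$.
\end{proof}

\end{document}
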